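# A Size-Independent Error Bound for Total Variation Removal of Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method for impulse noise removal minimizes an edge-preserving functional over the noisy pixels. Strong convexity is lost as the potential function approaches $|t|$, and at high noise levels the unknowns are coupled across the whole image. In this paper, we study the limiting functional, the anisotropic total variation, when each pixel is corrupted independently with probability $r<1$ and the corrupted set is known. Consider all restorations whose functional value per pixel is within $\eta$ of the minimum. For every two-dimensional image with values in $[0,1]$, we prove that their largest mean pixel distance from the set of minimizers has expectation at most $C(1-r)^{-1}\eta^{c(1-r)^{2/3}}$. Here $c$ and $C$ are absolute constants, so the bound does not depend on the size or the content of the image. It also controls the effects of a slightly smoothed potential, a weak data-fitting term and a small fraction of detection errors. We show that the power $2/3$ cannot be lowered in a bound of this form, and that in three dimensions there are noise levels at which no size-independent bound exists.

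**Keywords:** Image Processing, Impulse Noise, Total Variation, Error Bound.

**AMS subject classification:** 68U10, 65K10, 60K35.

## 1 Introduction

Impulse noise destroys the values of some pixels and leaves the others intact. Nikolova [18] removed it by minimizing the sum of an $\ell_1$ data-fitting term and an edge-preserving regularization term. Chan, Ho and Nikolova [10] first detect the noisy pixels and then minimize over those pixels alone. Their two-phase method gives good restorations even when 90% of the pixels are lost.

In practice the second phase is solved only approximately. The potential $|t|$ is replaced by a smooth function such as $\sqrt{\alpha+t^2}$, the data-fitting term is dropped [9], and the iteration is stopped early. Each step changes the functional value per pixel by a small amount. Whether the restored image then stays near an exact minimizer is a question about the conditioning of the problem.

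Cai, Chan and Di Fiore [6] analyzed the functional without the data-fitting term. They showed that it inherits strong convexity from the potential, and they related the difficulty of minimizing it to the sizes of the connected sets of noisy pixels. Neither argument covers sharp edges at high noise levels. The convexity constant of $\sqrt{\alpha+t^2}$ tends to zero with $\alpha$, and above the percolation threshold, near 59% noise, a single connected set spans the image. For the potential $|t|$, Hoffman's theorem [15] bounds the distance to the minimizers by the excess functional value, but the constant can be proportional to the number of pixels, see Section 2. The estimates in [7] concern a different quantity, the distance to a true image of small total variation.

In this paper we show that the randomness of the noise gives an error bound that is uniform over all images of all sizes (Theorem 2). The reason is that, on average, the restoration at a pixel is nearly determined by a window around it, at every noise level (Theorem 1). We also show that the dependence of the exponent on the noise level is the right one, and that the error bound fails for volume data (Theorem 3).

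The mechanism is the one found by Imry and Ma [16] for the planar random field Ising model and proved by Aizenman and Wehr [3]. For independent, identically distributed Gaussian fields of strength $\varepsilon$, Aizenman and Peled [2] proved that the influence of the boundary decays as a power of the distance, with an exponent that is exponentially small in $\varepsilon^{-2}$. Exponential decay was proved in [1, 12], and a doubly exponential bound on its length scale in [4]. Ding and Wirth [11] showed that the influence falls below a fixed constant at the distance $\exp(\Theta(\varepsilon^{-4/3}))$. We use the surface tension estimate of [2] and the multiscale growth of a polygon from [11], which is related to the matching problem of [17]. Our lower bound adapts the argument of Ding and Zhuang [13].

These results do not apply to our problem. An arbitrary image has no translation invariance or symmetry, the noise at a pixel has only two relevant states, and minimizers are typically not unique. Also, the argument in [11] assumes that the influence is at least a constant (see Remark 1.5 there), whereas we need to iterate it. There are two new steps. The first is a recursion for the weight of the cheapest cut around a window, which can be iterated for any image. The second is a counting argument that controls ties between minimizers.

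The paper is organized as follows. Section 2 recalls the two-phase method and formulates the problem. Section 3 studies the binary problems obtained by thresholding. Section 4 proves the locality theorem and the error bound. Section 5 gives the lower bounds, and Section 6 concludes the paper.

## 2 The Two-Phase Method

Let $\mathcal A=\{1,\dots,M\}\times\{1,\dots,N\}$ and $n=MN$. Two pixels $v,w$ form an *edge*, written $v\sim w$, if they are horizontal or vertical neighbors. The true image $\mathbf x\in[0,1]^{\mathcal A}$ is arbitrary but fixed. Each pixel belongs to the *noise set* $\mathcal N$ independently with probability $r\in(0,1)$. The other pixels are called *clean*, and we put
$$p=1-r.$$
The observed image $\mathbf y\in[0,1]^{\mathcal A}$ equals $\mathbf x$ on the clean pixels. Its values on $\mathcal N$ are arbitrary, so both salt-and-pepper and random-valued noise are included.

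The first phase produces an estimate $\hat{\mathcal N}$ of $\mathcal N$. Up to a constant factor and an additive constant, the second phase minimizes
$$\mathcal G(\mathbf u)=\sum_{v\sim w}\varphi(u_v-u_w)+\frac1\beta\sum_{v\in\hat{\mathcal N}}|u_v-y_v| \tag{1}$$
subject to $\mathbf u=\mathbf y$ outside $\hat{\mathcal N}$. Here each edge is counted once, and $\varphi$ is an even potential that approximates $|t|$. The functional studied in [6] has $\beta=\infty$.

The ideal case is $\hat{\mathcal N}=\mathcal N$, $\beta=\infty$ and $\varphi(t)=|t|$. Call $\mathbf u\in[0,1]^{\mathcal A}$ *admissible* if it equals $\mathbf x$ on the clean pixels. Let $\mathcal M$ be the set of admissible minimizers of
$$\mathcal F(\mathbf u)=\sum_{v\sim w}|u_v-u_w|,$$
and let $\mathcal F^*$ be the minimum. Define
$$\operatorname{gap}(\mathbf u)=\frac{\mathcal F(\mathbf u)-\mathcal F^*}{n},\qquad \operatorname{dist}(\mathbf u)=\min_{\mathbf u^*\in\mathcal M}\frac{\|\mathbf u-\mathbf u^*\|_1}{n}.$$
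Our aim is to bound the random variable
$$\mathcal D(\eta)=\max\{\operatorname{dist}(\mathbf u):\ \mathbf u\text{ admissible},\ \operatorname{gap}(\mathbf u)\le\eta\}.$$

It is not enough that the clean pixels are evenly spread. Take the grid $\{0,\dots,4k\}^2$. Let the pixels $(4i,4j)$ be clean with the values $(i+j)\bmod 2$, and let $(2,2)$ be clean with the value $0$. The straight paths between adjacent points $(4i,4j)$ have no common edges, and each contributes at least $1$ to $\mathcal F$. Setting all noisy pixels to $0$ attains this lower bound. The remaining edges connect every noisy pixel to $(2,2)$, so there is no other minimizer. Yet setting all noisy pixels to $1$ increases $\mathcal F$ by only $4$. Thus $\mathcal D(4/n)\to15/16$ as $k\to\infty$.

In the following, $c$ and $C$ denote positive absolute constants whose values may change. Distances and diameters in the plane are measured in the maximum norm, and $B(z,R)$ is the set of points of $\mathbb Z^2$ within distance $R$ of $z$. Paths move between neighboring lattice points.

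## 3 Properties of the Level Problems

The identity
$$\mathcal F(\mathbf u)=\int_0^1\mathcal F(\mathbf 1_{\{\mathbf u>t\}})\,dt \tag{2}$$
reduces the minimization of $\mathcal F$ to binary problems, see [8]. A *pattern* is a map $J:\mathcal A\to\{0,*,1\}$, with the order $0<*<1$. A binary image $\sigma$ *fits* $J$ if $\sigma_v=J_v$ whenever $J_v\ne*$. Let $e(J)$ be the minimum of $\mathcal F$ over such images, and call the minimizers the *solutions* of $J$. We write $\wedge$ and $\vee$ for the pixelwise minimum and maximum. The following facts are standard.

**Lemma 1** *(a) $e(J\wedge J')+e(J\vee J')\le e(J)+e(J')$.*

*(b) If $J\le J'$ have solutions $\sigma$ and $\sigma'$, then $\sigma\wedge\sigma'$ solves $J$ and $\sigma\vee\sigma'$ solves $J'$. In particular, every pattern has a smallest and a largest solution, and both are nondecreasing in the pattern.*

Proof: If $\sigma$ and $\sigma'$ fit $J$ and $J'$, then $\sigma\wedge\sigma'$ fits $J\wedge J'$ and $\sigma\vee\sigma'$ fits $J\vee J'$. Edge by edge, $\mathcal F(\sigma\wedge\sigma')+\mathcal F(\sigma\vee\sigma')\le\mathcal F(\sigma)+\mathcal F(\sigma')$. Both parts follow. $\square$

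In the rest of this section we fix $t\in(0,1)$ and put $s_v=\mathbf 1_{\{x_v>t\}}$. The random pattern $J=J^t$ equals $*$ on $\mathcal N$ and $s_v$ at each clean pixel $v$. Let the bit $\omega_v$ be $1$ if $J_v$ takes the larger of its two possible values, and $0$ otherwise. These bits are independent and have the variance
$$\nu^2=pr.$$
For a function $\Phi$ of the bits, put $\partial_v\Phi=\Phi|_{\omega_v=1}-\Phi|_{\omega_v=0}$.

### 3.1 The Influence of the Boundary

Let $J[v\to i]$ be $J$ with its entry at $v$ replaced by $i$. The *margin* at $v$ is
$$m_v(J)=e(J[v\to0])-e(J[v\to1]).$$
It is an integer in $[-4,4]$, and it is nondecreasing in $J$ by Lemma 1(a). If $J_v=*$, the margin is positive exactly when all solutions equal $1$ at $v$, and negative exactly when all equal $0$.

For a set $U$ and $i\in\{0,1\}$, let $J^i_U$ equal $J$ in $U$ and $i$ outside $U$. Put
$$H_U(J)=e(J_U^0)-e(J_U^1),\qquad m^i_U(v)=m_v(J^i_U).$$
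By Lemma 1(a), $H_U$ is nondecreasing in the pattern. Let $\psi_v(m)=\min(m,0)$ if $s_v=1$, and $\psi_v(m)=\max(m,0)$ if $s_v=0$. For a pixel $v\in U$ we have $\partial_v e(J_U^i)=-\psi_v(m_U^i(v))$. Hence
$$d_U(v):=\partial_vH_U=\psi_v(m_U^1(v))-\psi_v(m_U^0(v)). \tag{3}$$
We call $d_U(v)$ the *influence* at $v$. It is an integer in $[0,4]$, it does not increase when $U$ grows, and it is at least $1$ if $m_U^0(v)<0<m^1_U(v)$. We write $d_L(v)=d_{B(v,L)}(v)$, and set $d_L(v)=0$ for $v\notin\mathcal A$.

For an integer $R\ge4$ and $z\in\mathbb Z^2$, define
$$\kappa_R(z)=\min_X\sum_{v\in X}d_{5R}(v),\qquad \theta(R)=\frac1R\sum_{z\in\mathbb Z^2}\mathbb E\,\kappa_R(z).$$
The minimum is over the sets $X\subset B(z,2R)$ that meet every path from $B(z,R)$ to the complement of $B(z,2R)$. Let $X_z$ attain it. Note that $\kappa_R(z)$ depends only on the bits in $B(z,7R)$. Taking for $X$ the $8R$ points at distance $R$ from $z$ gives
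$$\theta(R)\le32n. \tag{4}$$

The sets $X_z$ can be joined along a curve. A *net* of a finite union $\Gamma$ of segments is a set $P$ of lattice points, each within distance $1$ of $\Gamma$, such that every point of $\Gamma$ is within distance $R-1$ of $P$. A segment of length $l\ge R$ has a net of at most $3l/R$ points. A path of diameter greater than $4R$ that meets $\Gamma$ visits $B(q,R)$ for some $q\in P$ and is not contained in $B(q,2R)$. Hence it meets $\bigcup_{q\in P}X_q$.

The next lemma is a form of the surface tension estimate in [2].

**Lemma 2** *Let $\Omega$ be a polygon, let $P$ be a net of $\partial\Omega$, and let $L\ge\operatorname{diam}\Omega+8R$. There is a function $\Phi$ of the bits within distance $8R$ of $\Omega$ such that*
$$0\le\Phi\le8\sum_{q\in P}\kappa_R(q),$$
*and $\partial_v\Phi\ge d_L(v)$ for every pixel $v\in\Omega$ farther than $8R$ from $\partial\Omega$.*

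Proof: Let $U$ and $W$ be the sets of pixels within distance $8R$ of $\Omega$ and of $\partial\Omega$ respectively, and let $A=U\setminus W$. Put $\Phi=H_U(J)-H_U(J[A\to0])\ge0$. For $v\in A$ we have $\partial_v\Phi=d_U(v)\ge d_L(v)$.

Let $e^{ij}$ be the minimum for the pattern that equals $i$ on $A$, $J$ on $W$, and $j$ outside $U$. By the monotonicity of $H_U$,
$$\Phi\le e^{10}+e^{01}-e^{11}-e^{00}.$$
The set $X=\mathcal A\cap\bigcup_{q\in P}X_q$ meets every path in $\mathcal A$ from $A$ to $\mathcal A\setminus U$. Let $S$ consist of the pixels that can be reached from $A$ without meeting $X$. Then $A\subset S\subset U$, and every edge leaving $S$ ends in $X$.

Let $\sigma^1$ be the smallest solution of $J_W^1$ and $\tau$ the largest solution of $J^0_W$. Then $\sigma^0=\sigma^1\wedge\tau$ also solves $J_W^0$. Exchanging $\sigma^0$ and $\sigma^1$ on $S$ gives competitors for $e^{10}$ and $e^{01}$. The total cost changes only on edges that leave $S$ and end at a pixel $w\in X$ with $\sigma_w^0\neq\sigma^1_w$, and it changes by at most $2$ on each. At such a pixel $\sigma^1_w=1$ and $\tau_w=0$, so $m^0_W(w)<0<m^1_W(w)$. Therefore $\Phi\le8\sum_{w\in X}d_W(w)$. Finally, $d_W(w)\le d_{5R}(w)$ on $X$, since $\mathcal A\cap B(w,5R)\subset W$. $\square$

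### 3.2 Decay of the Influence

We first construct a bounded function that is positively correlated with every nondecreasing function of the bits.

**Lemma 3** *Let $T$ be an ordered set of pixels and $Z=\sum_{v\in T}(\omega_v-\mathbb E\omega_v)$. Let $b\ge2$, $\lambda\ge1$ and $\lambda^2\ge b\nu^2|T|$. Let $\mathcal C$ be the event that all partial sums of $Z$ lie in $[-\lambda,\lambda]$. Then $\mathbb P(\mathcal C)\ge1-1/b$. Moreover, there is a function $g$ of the bits in $T$, with $|g|\le1$ and $\mathbb Eg=0$, such that every nondecreasing function $\Phi$ of these bits satisfies*
$$\mathbb E[g\Phi]\ge\frac{\nu^2}{12\lambda}\,\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_{v\in T}\partial_v\Phi\Big].$$

Proof: The first claim is Kolmogorov's inequality. Let $\chi$ be $Z/(3\lambda)$ truncated to $[-1,1]$, and let $g=(\chi-\mathbb E\chi)/2$. Write $\omega_{<v}$ for the bits preceding $v$. The martingale increment of $\Phi$ at $v$ is $(\omega_v-\mathbb E\omega_v)\mathbb E[\partial_v\Phi\mid\omega_{<v}]$, and likewise for $g$. Hence
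$$\mathbb E[g\Phi]=\nu^2\sum_{v\in T}\mathbb E\big[\mathbb E[\partial_vg\mid\omega_{<v}]\;\partial_v\Phi\big].$$
We always have $\partial_vg\ge0$. Moreover, $\partial_vg=1/(6\lambda)$ if the sums before and after $v$ both lie in $[-\lambda,\lambda]$. The first condition holds on $\mathcal C$. The second is independent of $\omega_{<v}$ and has probability at least $1/2$. $\square$

The next proposition is the main estimate. We deform the top of a box at many scales, so that the box tends to contain the regions where the bits are large. This increases the function $\Phi$ of Lemma 2 by an amount proportional to the influence near the deformed side. Since $\Phi$ is bounded, that influence must be small at some scale, and this yields a cheap cut.

**Proposition 1** *There are an absolute integer $b\ge 32$ and an integer $\Lambda$ with $2\le\Lambda\le\exp(C\nu^{-4/3})$ such that $\theta(\Lambda R)\le\theta(R)/2$ for all integers $R\ge b$.*

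Proof: Let $b\ge32$ be even, and let $K$ be an integer with $\nu K^{3/4}\ge1$. Both will be fixed at the end, and until then $C$ does not depend on them. Put
$$\Lambda=5Kb^{K+1},\quad \ell=\Lambda R,\quad a=K^{-1/2},\quad \ell_k=4\ell b^{-k},\quad h_k=a\ell_k/b .$$
Thus $h_k\ge20\sqrt K\,R$ for $1\le k\le K$.

*Step 1: A random polygon.* For $k=1,\dots,K$, divide $[-2\ell,2\ell]$ into $b^k$ intervals of length $\ell_k$, called the intervals of generation $k$. Give every interval $I$ a fair sign $\epsilon_I=\pm1$, independently of the other signs and of the bits. Define $f_0\equiv3\ell/2$ and, on each interval $I$ of generation $k$,
$$f_k(\xi)=f_{k-1}(\xi)+a\,\epsilon_I\operatorname{dist}(\xi,\partial I).$$
Since $b$ is even, $f_{k-1}$ is affine on $I$. Every slope is $a$ times a sum of at most $K$ independent signs, so
$$|f_k'|\le\sqrt K,\qquad \mathbb E (f_k')^2\le1. \tag{5}$$

Let $I^\circ$ be the part of $I$ at distance at least $4\ell_k/b$ from $\partial I$. Define
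$$T_I=\{(\xi,\zeta)\in\mathbb Z^2:\ \xi\in I^\circ,\ |\zeta-f_{k-1}(\xi)|\le h_k\},$$
$$\Sigma_k=\{(\xi,\zeta):\ |\xi|\le2\ell,\ |\zeta-f_{k-1}(\xi)|\le2h_k\},$$
$$\Omega=\{(\xi,\zeta):\ |\xi|\le2\ell,\ 0\le\zeta\le f_K(\xi)\}.$$
All the bands $\Sigma_k$ lie in the strip $\ell<\zeta<2\ell$. For $k\le j\le K$ we have, on $I^\circ$,
$$\epsilon_I(f_j-f_{k-1})\ge4h_k-\frac a2\sum_{i>k}\ell_i\ge3h_k.$$
The functions $\zeta-f_j(\xi)$ are $2\sqrt K$-Lipschitz, and $2h_{k+1}\le h_k$. Therefore $T_I$ is at distance at least $10R$ from every band of a later generation, from the upper edge of $\Sigma_k$, and from $\partial\Omega$. In particular the sets $T_I$ are disjoint. Moreover, $T_I$ lies inside $\Omega$ if $\epsilon_I=1$ and outside $\Omega$ if $\epsilon_I=-1$.

We translate this construction by each $z\in\mathbb Z^2$, omitting $z$ from the notation, and we will sum over $z$. The nets used below are chosen segment by segment as functions of the signs, and are translated with the rest. Thus each net point contributes $\sum_z\mathbb E\kappa_R(q+z)=R\theta(R)$, whatever the image is.

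*Step 2: Coupling the signs to the bits.* Apply Lemma 3 to $T_I\cap\mathcal A$ with
$$\lambda_k=\nu\sqrt{6b\,\ell_kh_k}=\sqrt6\,b\,\nu K^{1/4}h_k .$$
This is allowed because $|T_I|\le6\ell_kh_k$ and $\lambda_k\ge\nu K^{3/4}\ge1$. We obtain a function $g_I$ and an event $\mathcal C_I$. Let $\rho_0=1$, and let $\rho_k\ge0$ be the product of the factors $1+\epsilon_Ig_I$ over the generations $1,\dots,k$.

For fixed signs, the factors depend on disjoint sets of bits and have mean $1$. For fixed bits, $g_I$ depends only on the signs of earlier generations. Averaging the signs from the last generation to the first therefore gives
$$\mathbb E[\rho_kY]=\mathbb EY\quad\text{for every function $Y$ of the bits alone.} \tag{6}$$

*Step 3: A generation with little influence.* Let $\Phi$ be given by Lemma 2 for $\Omega$ with $L=5\ell$. By (5), the expected length of $\partial\Omega$ is at most $C\ell$, and all its segments have length at least $R$. For fixed signs, the variables $\kappa_R(q)$ of its net do not involve the bits in any $T_I$. They are thus independent of $\rho_K$, and
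$$\sum_z\mathbb E[\rho_K\Phi]\le C\ell\,\theta(R). \tag{7}$$

Order the intervals generation by generation, and let $\rho_{<I}$ be the product of the factors preceding $I$. Since $\Phi\ge0$,
$$\mathbb E[\rho_K\Phi]\ge\mathbb E[(\rho_K-1)\Phi]=\sum_I\mathbb E[\rho_{<I}\,\epsilon_I\,g_I\,\Phi].$$
Consider the term of an interval $I$ of generation $k$, and condition on all signs and on the bits outside $T_I$. This fixes $\rho_{<I}$. If $\epsilon_I=-1$, it also fixes $\Phi$, so the conditional mean is zero. If $\epsilon_I=1$, then $\partial_v\Phi\ge d_{5\ell}(v)$ on $T_I$, and Lemma 3 applies. With
$$V_I=\mathbf 1_{\mathcal C_I}\sum_{v\in T_I}d_{5\ell}(v),$$
the term is therefore at least
$$\frac{\nu^2}{12\lambda_k}\mathbb E[\rho_{<I}\mathbf 1_{\{\epsilon_I=1\}}V_I]=\frac{\nu^2}{24\lambda_k}\mathbb E[\rho_{k-1}V_I].$$
The equality follows by averaging the signs of generation $k$. Comparing with (7), we find one of the $K$ generations, say $k$, for which
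$$\frac1{h_k}\sum_z\ \sum_{I\text{ of generation }k}\mathbb E[\rho_{k-1}V_I]\le\frac{Cb}{\nu K^{3/4}}\,\ell\,\theta(R). \tag{8}$$

*Step 4: A cheap cut.* Call an interval $I$ of this generation *good* if $\mathcal C_I$ holds and $|f'_{k-1}|\le b$ on $I$. Otherwise call it *bad*. For a good $I$, averaging over the offset shows that there is $o_I\in[-h_k/2,h_k/2]$ for which
$$X_I=\{(\xi,\zeta)\in T_I:\ |\zeta-f_{k-1}(\xi)-o_I|\le b\}$$
satisfies
$$\sum_{v\in X_I}d_{5\ell}(v)\le\frac{2b}{h_k}V_I. \tag{9}$$
Since $h_k\ge2b$, every lattice edge that meets the graph of $f_{k-1}+o_I$ over $I^\circ$ has an endpoint in $X_I$. For a bad $I$, put $o_I=2h_k$.

Let $\Gamma$ be the curve that follows $f_{k-1}+o_I$ over each $I^\circ$ and $f_{k-1}$ elsewhere, with vertical segments at the jumps. Apart from its segments over the good $I^\circ$, this curve is contained in the following segments, each of length at least $R$:

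(i) the graph of $f_{k-1}$ outside the intervals $I^\circ$, and the vertical sections of $\Sigma_k$ at their endpoints;

(ii) the upper edge of $\Sigma_k$ over $I^\circ$, for every bad $I$.

Let $P$ be the union of their nets. The segments (i) depend only on the signs, and their expected total length is at most $C\ell/b$ by (5). For fixed signs, their variables $\kappa_R(q)$ are independent of $\rho_{k-1}$. For a segment (ii) and fixed signs, the variables $\kappa_R(q)$, $\mathbf 1_{\mathcal C_I}$ and $\rho_{k-1}$ depend on disjoint sets of bits, by Step 1. Furthermore, $\mathcal C_I$ fails with probability at most $1/b$, and (5) gives
$$\mathbb E\Big[(1+|f'_{k-1}|)\Big(\frac1b+\mathbf 1_{\{|f'_{k-1}|>b\}}\Big)\Big]\le\frac4b .$$
It follows that
$$\sum_z\mathbb E\Big[\rho_{k-1}\sum_{q\in P}\kappa_R(q)\Big]\le\frac Cb\,\ell\,\theta(R). \tag{10}$$

Now take a path that starts in $B(z,\ell)$, and stop it when it first reaches distance $2\ell$ from $z$. Its diameter is at least $\ell>4R$. If it ends on the top side of $B(z,2\ell)$, it crosses $\Gamma$. Hence it meets some $X_I$ with $I$ good or some $X_q$ with $q\in P$.

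Let $Y$ be the least $d_{5\ell}$-weight of a subset of $B(z,2\ell)$ that meets all these paths. It is a function of the bits alone. Since $d_{5\ell}\le d_{5R}$, we obtain from (6) and (8)–(10) that
$$\sum_z\mathbb EY=\sum_z\mathbb E[\rho_{k-1}Y]\le C\Big(\frac{b^2}{\nu K^{3/4}}+\frac1b\Big)\ell\,\theta(R).$$
Rotating the construction gives the same bound for the other three sides. The union of the four sets is a competitor for $\kappa_\ell(z)$. Thus, with an absolute constant $C_0\geq1$,
$$\theta(\ell)\le C_0\Big(\frac{b^2}{\nu K^{3/4}}+\frac1b\Big)\theta(R).$$
Choose $b\ge4C_0$ and $K=\lceil(4C_0b^2/\nu)^{4/3}\rceil$. $\square$

**Proposition 2** *There is $\gamma=cp^{2/3}\le1$ such that, for all $L\ge1$,*
$$\sum_{v\in\mathcal A}\mathbb E\,d_L(v)\le Cn\,p^{-1/2}L^{-\gamma}.$$

Proof: Suppose first that $r\le1/4$. If the component of $v$ in $\mathcal N\cup\{v\}$ and all its neighbors lie in $B(v,L)$, then $d_L(v)=0$. Otherwise a self-avoiding path of $\lfloor L\rfloor$ noisy pixels starts next to $v$. This has probability at most $2(3/4)^{\lfloor L\rfloor}$, and the claim follows.

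Now let $r>1/4$, so that $\nu^2\ge p/4$. Apply Lemma 2 to the square of side $20R$ centered at $z$, with $L=28R$ and a net $P$ of at most $C$ points. Let $Z$ be the centered sum of the bits in $B(z,R)$. It is independent of the variables $\kappa_R(q)$, $q\in P$. Therefore
$$\nu^2\sum_{v\in B(z,R)}\mathbb E\,d_{28R}(v)\le\mathbb E[Z\Phi]\le8\nu(2R+1)\sum_{q\in P}\mathbb E\kappa_R(q).$$
Summing over $z$ gives $\sum_v\mathbb E\,d_{28R}(v)\le C\theta(R)/\nu$. For $R=b\Lambda^j$ the right side is at most $Cn2^{-j}/\nu$, by (4) and Proposition 1. The claim follows because $d_L\le4$ is nonincreasing in $L$ and $\log\Lambda\le Cp^{-2/3}$. $\square$

### 3.3 Ties between Solutions

Let $L$ be a positive integer and $U=B(v,L)$. We call $v$ *unsettled* if it is noisy and the margins $m^0_U(v)$ and $m_U^1(v)$ have different signs, where zero counts as a third sign. Proposition 2 does not yet bound the number of such pixels. Indeed, if $s_v=1$ and $m^0_U(v)=0<m_U^1(v)$, then the boundary breaks a tie at $v$ although $d_U(v)=0$. We show that this is unlikely unless the influence is positive somewhere nearby.

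**Lemma 4** *Let $k$ be an integer with $1\le k\le L$. The probability that $v$ is unsettled and $d_U$ vanishes at all pixels of $B(v,k)$ is at most $2/(pk)$.*

Proof: Let $\mathcal E$ be the part of this event on which $m_U^0(v)\le0<m_U^1(v)$. The remaining case follows by exchanging the roles of $0$ and $1$, so it suffices to show that $\mathbb P(\mathcal E)\le1/(pk)$.

For $J\in\mathcal E$, let $\sigma$ be the smallest solution of $J_U^1$. Let $\tau$ be the largest among the solutions of $J_U^0$ that vanish at $v$. Let $Y(J)$ be the component of $v$ in $\{w\in U:\sigma_w=1,\ \tau_w=0\}$. Suppose that $Y(J)$ had no neighboring pixel outside $U$. Then $\sigma\le\tau$ at all its neighbors, and exchanging $\sigma$ and $\tau$ on $Y(J)$ would not increase $\mathcal F(\sigma)+\mathcal F(\tau)$. This would give a smaller solution of $J^1_U$, which is impossible. Hence $Y(J)$ reaches distance $L$ from $v$ and has at least $k$ pixels in $B(v,k)$.

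Each such pixel $w$ is noisy and has $m_U^0(w)\le0<m^1_U(w)$. Since $d_U(w)=0$, formula (3) gives
$$s_w=1,\qquad m_U^0(w)=0<m^1_U(w). \tag{11}$$
Thus $J[w\to1]$ is a possible outcome of the noise, and its probability is $p/r$ times that of $J$. We claim that the map $(J,w)\mapsto J[w\to1]$ is injective on these pairs. This gives $k(p/r)\mathbb P(\mathcal E)\le1$, as required.

Suppose that two different pairs $(J,w)$ and $(J',w')$ have the same image. Then $w\neq w'$. Let $J^-$ be the common image with both entries replaced by $*$, so that $J=J^-[w'\to1]$ and $J'=J^-[w\to1]$. The influences vanish on $B(v,k)$ for both $J$ and $J'$, so
$$H_U(J)=H_U(J^-)=H_U(J'). \tag{12}$$
By monotonicity and (11),
$$H_U(J^-[w\to0])\le H_U(J[w\to0])<H_U(J)=H_U(J^-).$$
Consequently, imposing the value $0$ at $w$ strictly increases $e((J^-)^1_U)$. Imposing the value $1$ then costs nothing, that is, $e((J')_U^1)=e((J^-)^1_U)$. By (12) we also have $e((J')^0_U)=e((J^-)_U^0)$. In the same way, $e(J^0_U)=e((J^-)^0_U)$.

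So $\tau$ and the corresponding image $\tau'$ for $J'$ both solve $(J^-)^0_U$, and so does $\tau\vee\tau'$. This last image equals $1$ at $w'$, and hence it solves $J_U^0$. It vanishes at $v$ and equals $1$ at $w$. This contradicts the maximality of $\tau$. $\square$

**Proposition 3** *For every integer $L\ge1$, the expected number of unsettled pixels is at most $Cn\,p^{-1}L^{-\gamma/3}$.*

Proof: We may assume that $L\ge4$. Take $k=\lceil L^{\gamma/3}\rceil\le L/2$. For $w\in B(v,k)$ we have $d_U(w)\le d_{L/2}(w)$, and these numbers are integers. By Lemma 4, the expected number is at most
$$\frac{2n}{pk}+(2k+1)^2\sum_w\mathbb E\,d_{L/2}(w).$$
Now apply Proposition 2. $\square$

## 4 Stability of the Minimization

We return to gray-level images. The patterns $J^t$ are nonincreasing in $t$. By (2), every nonincreasing family of solutions $\sigma^t$ of $J^t$ gives a minimizer $\int_0^1\sigma^t\,dt\in\mathcal M$. Such families exist by Lemma 1. Hence $\mathcal F^*=\int_0^1e(J^t)\,dt$, and almost all level sets of any minimizer are solutions.

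Let $Y_L$ be the integral over $t\in(0,1)$ of the number of pixels that are unsettled at level $t$. By Proposition 3,
$$\mathbb EY_L\le Cn\,p^{-1}L^{-\gamma/3}. \tag{13}$$

### 4.1 Locality of the Restoration

The values that the minimizers take at a pixel $v$ form an interval. We compare it with the interval obtained from a window. Prescribe arbitrary values in $[0,1]$ at all pixels outside $B(v,L)$, keep the clean pixels inside, and minimize $\mathcal F$. Let $\delta_L(v)$ be the supremum, over the prescribed values, of the Hausdorff distance between the two intervals.

**Theorem 1** *For every image $\mathbf x\in[0,1]^{\mathcal A}$, every noise level $r=1-p\in(0,1)$ and every integer $L\ge1$,*
$$\frac1n\sum_{v\in\mathcal A}\mathbb E\,\delta_L(v)\le Cp^{-1}L^{-cp^{2/3}}.$$

Proof: If $v$ is clean, then $\delta_L(v)=0$. Let $v$ be noisy and $U=B(v,L)$. In either problem, the endpoints of the interval are the integrals over $t$ of the smallest and the largest solution at $v$. These are determined by the sign of the margin. The patterns of both problems lie between $J_U^0$ and $J^1_U$, so the two signs agree unless $v$ is unsettled. Hence $\sum_v\delta_L(v)\le Y_L$, and (13) applies. $\square$

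Thus the restoration remains local on average even when the noisy pixels percolate.

### 4.2 The Error Bound

**Theorem 2** *For every image $\mathbf x\in[0,1]^{\mathcal A}$, every noise level $r=1-p\in(0,1)$ and every $\eta>0$,*
$$\mathbb E\,\mathcal D(\eta)\le Cp^{-1}\eta^{\,cp^{2/3}}.$$

Proof: We show that every admissible $\mathbf u$ and every integer $L\ge1$ satisfy
$$\operatorname{dist}(\mathbf u)\le Y_L/n+(2L+2)^2\operatorname{gap}(\mathbf u). \tag{14}$$
For $\eta\le1$ the theorem then follows from (13) with $L=\lceil\eta^{-1/3}\rceil$. For $\eta>1$ it is trivial.

Let $\sigma^t=\mathbf 1_{\{\mathbf u>t\}}$, and let $\underline\sigma^t$ be the smallest solution of $J^t$. Let $\hat\sigma^t$ be the largest solution of $J^t$ that lies below $\underline\sigma^t\vee\sigma^t$. For $t<t'$, the image $\hat\sigma^t\vee\hat\sigma^{t'}$ solves $J^t$ and lies below $\underline\sigma^t\vee\sigma^t$. Hence $\hat\sigma^{t'}\le\hat\sigma^t$, and $\mathbf u^*=\int_0^1\hat\sigma^t\,dt$ belongs to $\mathcal M$.

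Fix $t$ and omit it from the notation. For a pixel $v$, let $U=B(v,L)$, and let $J'$ equal $J$ in $U$ and $\sigma$ outside $U$. Call $v$ *improvable* if $\sigma$ does not solve $J'$. We claim that $\hat\sigma_v=\sigma_v$ if $v$ is neither unsettled nor improvable.

This is clear if $v$ is clean. If $v$ is noisy, the margins $m_v(J)$, $m_v(J')$ and $m^0_U(v)$ have the same sign. If $\sigma_v=0$, they are nonpositive, so $\underline\sigma_v=0$ and $\hat\sigma_v=0$. If $\sigma_v=1$, they are nonnegative, so $J^0_U$ has a solution $\tau$ with $\tau_v=1$. By Lemma 1(b), $\tau\wedge\sigma$ solves $J^0_U$, and then $\underline\sigma\vee(\tau\wedge\sigma)$ solves $J$. This solution lies below $\underline\sigma\vee\sigma$, so $\hat\sigma_v=1$. The claim is proved.

Divide the pixels into $(2L+2)^2$ classes according to their coordinates modulo $2L+2$. The windows of one class are disjoint, and no edge joins two of them. They can therefore be improved simultaneously, and each improvement lowers $\mathcal F$ by at least $1$. So there are at most $(2L+2)^2(\mathcal F(\sigma)-e(J))$ improvable pixels. Integrating over $t$ and using (2) gives (14). $\square$

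The bound holds for all near-minimizers at once. It therefore applies to the functional (1) with any detector and any optimization method.

**Corollary 1** *Suppose that $|\varphi(t)-|t||\le\eta$ on $[-1,1]$, that $1/\eta\le\beta\le\infty$, and that $\hat{\mathcal N}$ differs from $\mathcal N$ in at most $\eta n$ pixels. Let $\hat{\mathbf u}\in[0,1]^{\mathcal A}$ equal $\mathbf y$ outside $\hat{\mathcal N}$ and minimize $\mathcal G$ among such images up to an error $\eta n$. Then*
$$\operatorname{dist}(\hat{\mathbf u})\le\eta+\mathcal D(11\eta),$$
*and the right side has expectation at most $Cp^{-1}\eta^{cp^{2/3}}$.*

Proof: There are at most $2n$ edges, so $|\mathcal G-\mathcal F|\le3\eta n$ on $[0,1]^{\mathcal A}$. Changing one pixel changes $\mathcal F$ by at most $4$. Resetting an element of $\mathcal M$ to $\mathbf y$ on $\mathcal N\setminus\hat{\mathcal N}$ gives a competitor for $\hat{\mathbf u}$. Hence
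$$\mathcal F(\hat{\mathbf u})\le\mathcal F^*+4|\mathcal N\setminus\hat{\mathcal N}|+7\eta n.$$
Now reset $\hat{\mathbf u}$ to $\mathbf x$ on $\hat{\mathcal N}\setminus\mathcal N$. This changes at most $\eta n$ pixels and gives an admissible image with gap at most $11\eta$. $\square$

For example, take $\varphi(t)=\sqrt{\eta^2+t^2}$ and $\beta=\infty$. The gradient of $\mathcal G$ is then Lipschitz continuous with constant $8/\eta$, see [6, Corollary 1]. The accelerated projected gradient method of [5] meets the tolerance of Corollary 1 after $\lceil4/\eta\rceil$ iterations. With an exact detector, the number of iterations needed for a prescribed expected distance from $\mathcal M$ is thus bounded independently of the image and its size.

## 5 Limits of the Error Bound

In this section $\mathcal A$ is a square or a cube of side $N\ge3$, with $n$ pixels. In the cube a pixel has up to six neighbors, and the definitions of $\mathcal D$, patterns and margins are unchanged. We take a random binary image with independent fair values. All levels then have the same pattern $J$. Its entries are independent, and they equal $0$, $1$ and $*$ with probabilities $p/2$, $p/2$ and $1-p$.

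We need three published facts. For a finite set $A$ of lattice points, let $\partial A$ be the set of lattice edges leaving $A$. Let $g(A)$ be the sum over $A$ of independent standard Gaussian variables attached to the lattice points. Call $A$ *solid* if both $A$ and its complement are connected.

(F1) Let $\mathcal S$ be a finite family of finite sets. Let $\Delta_A$, $A\in\mathcal S\cup\{\emptyset\}$, be centered random variables with $\Delta_\emptyset=0$ and
$$\mathbb P(|\Delta_A-\Delta_{A'}|\ge s)\le2\exp\Big(-\frac{s^2}{\mu^2|A\triangle A'|}\Big)\quad\text{for all }s>0. \tag{15}$$
Then, for every $s>0$, with probability at least $1-2e^{-s^2}$,
$$\max_{\mathcal S}|\Delta_A|\le C\mu\Big(\mathbb E\max_{\mathcal S}|g(A)|+s\max_{\mathcal S}|A|^{1/2}\Big).$$
This is Talagrand's comparison theorem, see [19, Theorems 8.5.5 and 8.6.1].

(F2) In two dimensions, $\mathbb E\max|g(A)|/|\partial A|\le C(\log N)^{3/4}$, where the maximum is over the nonempty subsets of $\mathcal A$. For connected sets see [11, Proposition 2.2 and (11)]. The general case follows by splitting into components.

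(F3) In three dimensions, $\mathbb E\sup|g(A)|/|\partial A|\le C$, where the supremum is over the finite solid sets containing a given point. See [14], and also [13].

Let $U$ be the set of pixels of $\mathcal A$ that are not on its border. The next lemma follows the argument of [13]. The additional work is needed because the clean pixels are sparse and strong, rather than dense and weak.

**Lemma 5** *There is an absolute $c_0>0$ such that $\mathbb P(m_U^1(v)\le0)\to0$ as $p\to0$, uniformly in $v\in U$ and $N$, provided that $\log N\le c_0p^{-2/3}$ in two dimensions. In three dimensions $N$ is unrestricted.*

Proof: For $A\subset U$, let $J^A$ be $J$ with the entries $0$ and $1$ exchanged on $A$. Put $\Delta_A=e(J_U^1)-e((J^A)^1_U)$.

Suppose that $v$ is noisy and $m^1_U(v)\le0$. Take a solution of $J_U^1$ that vanishes at $v$. Let $A$ be the component of $v$ in its zero set, with the holes filled. Then $A$ is solid, and exchanging the values $0$ and $1$ on $A$ lowers $\mathcal F$ by $|\partial A|$. Hence $\Delta_A\ge|\partial A|$. Let $\mathcal S_j$ be the family of solid subsets of $U$ that contain $v$ and satisfy $2^{j-1}<|\partial A|\le2^j$. It suffices to show that, with probability tending to one, $\max_{\mathcal S_j}|\Delta_A|\le2^{j-1}$ for all $j$.

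The difference $\Delta_A-\Delta_{A'}$ has the law of $\Delta_S$ with $S=A\triangle A'$. Given the pattern outside $S$, the variable $\Delta_S$ has mean zero. Both statements remain true conditionally on $\mathcal N$. Changing one entry of $J$ changes $\Delta_S$ by at most $12$.

*Three dimensions.* Reveal the entries in $S$ one by one. Each martingale increment $D$ satisfies $|D|\le12$ and has conditional variance at most $144p$. If $12|\lambda|\le\frac12\log(1/p)$, the conditional mean of $e^{\lambda D}$ is at most $1+72\lambda^2\sqrt p$. For the other $\lambda$ it is at most $e^{12|\lambda|}$. In both cases it is at most $\exp(288\lambda^2/\log(1/p))$. So (15) holds with $\mu^2=C/\log(1/p)$.

The sets in $\mathcal S_j$ have at most $2^{3j/2}$ points. For small $p$, (F1) and (F3) bound the probability of failure for $\mathcal S_j$ by $2\exp(-c2^{j/2}/\mu^2)$. The sum over $j$ tends to zero with $p$.

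*Two dimensions.* Let $k=\lceil p^{-9/10}\rceil$. A set $A\in\mathcal S_j$ lies in $B(v,2^j)$, and $|\Delta_A|$ is at most four times the number of its clean pixels. By Markov's inequality, the families with $2^j\le k$ fail with total probability at most $Cpk\to0$.

For the other families, tile the lattice by $k$-by-$k$ blocks. By Chernoff's bound, every block has at most $2pk^2$ clean pixels, except with probability $N^2e^{-pk^2/3}\to0$. Condition on such a noise set. Let $A^\flat$ be the union of the blocks contained in $A\in\mathcal S_j$. The edges of $\partial A$ are crossed by one closed curve of length at most $2^j$, so at most $C2^j/k$ blocks contain an endpoint of such an edge. These blocks cover $A\setminus A^\flat$, and every edge leaving $A^\flat$ ends in one of them. Therefore
$$|\Delta_A-\Delta_{A^\flat}|\le Cpk\,2^j,\qquad|\partial A^\flat|\le C2^j,\qquad|A^\flat|\le4^j .$$
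For unions of blocks, the bounded differences inequality gives (15) with $\mu^2=Cp$. By (F1) and (F2), except with probability $2e^{-c/p}$,
$$\max_{A\in\mathcal S_j}|\Delta_{A^\flat}|\le\Big(C\sqrt p\,(\log N)^{3/4}+\frac18\Big)2^j .$$
This is at most $2^{j-2}$ if $c_0$ is small. There are at most $C\log N$ nonempty families, and $pk\to0$. The lemma follows. $\square$

**Theorem 3** *Let $p_0>0$ be sufficiently small.*

*(a) In two dimensions, there are $p\in[p_0,2p_0]$ and a binary image for which*
$$\mathbb E\,\mathcal D\big(\exp(-cp^{-2/3})\big)\ge\tfrac1{20}.$$

*(b) In three dimensions, there is $p\in[p_0,2p_0]$ for which*
$$\limsup_{N\to\infty}\ \max_{\mathbf x}\ \mathbb E\,\mathcal D(C/N)\ge\tfrac1{20},$$
*where the maximum is over the binary images on the cube of side $N$.*

Proof: In two dimensions take $N=\lfloor\exp(c_0(2p_0)^{-2/3})\rfloor$. In three dimensions take any $N\ge p_0^{-2}$. Below, $o(1)$ refers to $p_0\to0$ and is uniform in $N$.

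Making a noisy pixel clean, with a fair value, increases the minimum by half of the absolute margin on average. Hence
$$\frac{d}{dp}\mathbb E\,e(J)=\frac12\sum_{v\in\mathcal A}\mathbb E|m_v(J)|,\qquad \frac d{dp}\mathbb E\,e(J^1_U)=\frac12\sum_{v\in U}\mathbb E|m^1_U(v)|.$$
The border has at most $Cn/N$ pixels, so $|e(J)-e(J_U^i)|\le Cn/N$. Now let $p$ be uniformly distributed on $[p_0,2p_0]$. Integrating the two identities and using Lemma 5, we get
$$\sum_v\mathbb E|m_v(J)|\ge(1-o(1))\,n-\frac{Cn}{Np_0}=(1-o(1))\,n .$$
The margins have absolute value at most $6$. Thus an expected fraction of at least $1/6-o(1)$ of the pixels have a nonzero margin.

For $i=0,1$, let $\mathbf u^i$ be a solution of $J_U^i$, reset to $\mathbf x$ on the clean pixels of the border. Both images are admissible and have gap at most $C/N$. By Lemma 5 and symmetry, all but an expected fraction $o(1)$ of the pixels are noisy and satisfy $u^0_v=0$ and $u_v^1=1$. At a noisy pixel with nonzero margin, all elements of $\mathcal M$ have the same value. Therefore
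$$2\,\mathbb E\,\mathcal D(C/N)\ge\mathbb E[\operatorname{dist}(\mathbf u^0)+\operatorname{dist}(\mathbf u^1)]\ge\tfrac16-o(1)\ge\tfrac1{10}.$$
Here the expectation includes $p$ and the image. Fixing both at suitable values gives (a). For (b), we apply Fatou's lemma to the integral over $p$, using $\mathcal D\le1$, and then fix an image for each $N$. $\square$

By (a), Theorem 2 becomes false if $p^{2/3}$ is replaced by $p^{\vartheta}$ with $\vartheta<2/3$, even if the factor $p^{-1}$ is replaced by any fixed power of $1/p$. By (b), there are noise levels in three dimensions at which no bound on $\mathbb E\,\mathcal D(\eta)$ can be uniform over images and sizes and also tend to zero with $\eta$.

## 6 Conclusions

We have proved that, in two dimensions, the total variation limit of the two-phase method is local on average and satisfies an error bound in expectation, uniformly in the image and its size, at every noise level below 100%. The bound fails for some regular arrangements of clean pixels, and it fails in three dimensions. For bounds of this form, the power $2/3$ in the exponent is optimal.

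The results measure the distance to the set of minimizers, which need not be a single image. They do not measure the distance to the true image, and the constants are too weak to set practical tolerances. We have not determined whether, at a fixed noise level, the decay in Theorem 1 is exponential uniformly over all images. It also remains open whether Theorem 1 holds for the potentials $\sqrt{\alpha+t^2}$ uniformly in $\alpha$.
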